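# Tight Improvement Ratios for Facility Location Games Under Prelocated Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a strategy-proof mechanism without money can lower the social cost by adding $k$ facilities to $m$ prelocated ones, when $n$ agents have private locations. Performance is measured by the improvement ratio of Qin, Fang and Liu, which compares the largest possible reduction with the expected reduction achieved.

For one prelocated and one new facility on a line, we show that every deterministic strategy-proof mechanism has an unbounded ratio when $n\ge2$. For randomized mechanisms that are strategy-proof in expectation, the optimal ratio is $\Theta(\log\log n)$. More generally, on a line or a circle, for all $n$ and $k$ and every set of $m$ prelocated facilities, the optimal randomized ratio is
$$\Theta\Big(\log\Big(2+\frac{\bar m\,(1+\ln(n/\bar m))}{k}\Big)\Big),\qquad \bar m=\min\{m,n\}.$$

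For a fixed finite set of prelocated facilities in a fixed Euclidean space or finite network, the optimal randomized ratio is $\Theta(\log(2+(\log n)/k))$. In contrast, for each $n$ there is a finite metric space in which it is $\Omega(\sqrt n)$, already for $m=k=1$.

**Keywords:** Facility location game, Prelocated facility, Improvement ratio, Money burning, Algorithmic mechanism design

## 1 Introduction

A town that opens a second clinic wants to shorten the journeys of its residents. It must ask them where they live, and a resident may lie to draw the clinic closer. Approximate mechanism design without money [1] studies how well the town can do with a rule that gives nobody a reason to lie.

The usual approximation ratio compares the resulting total distance with the minimum. When a facility already exists, this can say little about the new one. With a facility at $0$ and agents at $-1$ and $1$, building nothing is a $2$-approximation.

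Qin, Fang and Liu [2] therefore proposed the *improvement ratio*, which compares reductions in cost. They considered one prelocated and one new facility on a line in two settings:

- **General setting:** the agents' locations are unrestricted.
- **Special setting:** the agents are confined to one side of the prelocated facility.

For the social cost, they proved a deterministic upper bound of $n/2$ in the special setting and a deterministic lower bound of $1.5$ in the general setting. They gave no upper bound for the general setting and no bounds specific to randomized mechanisms.

We determine the social-cost improvement ratio in both settings, up to constant factors in the randomized case. Our randomized bounds are tight on the line and the circle for any numbers of prelocated and new facilities.

### 1.1 Related Work

Procaccia and Tennenholtz [1] initiated the approximation approach to facility location games. For two facilities, Lu et al. [3] gave the randomized Proportional Mechanism, a $4$-approximation for the social cost. Fotakis and Tzamos [4] showed that deterministic mechanisms need a linear ratio. Recently, Aziz et al. [5] and Jia [6] obtained constant approximations for three facilities on a line. Their mechanisms are manipulable for four or more.

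Chan and Wang [7] considered a prelocated facility and the addition of a shortcut. As observed in [2], their proportional rule gives a $6$-approximation for adding one facility on a line. Except for [2], these works measure the remaining cost rather than the reduction.

Our proofs draw on *money burning*, where payments are counted as lost welfare. Hartline and Roughgarden [8] proved that truthful multi-unit auctions then retain a logarithmic fraction of the optimal welfare, and that this is tight. Our lower bound in Section 3.2 adapts their use of exponentially distributed values. Choosing an outcome with probability proportional to a high power of its score follows Fotakis et al. [9].

Mixing an almost truthful mechanism with a strictly truthful one is an idea of Nissim et al. [10]. Our strictly truthful mechanism modifies the proportional rule of [3, 7]. Fullerton et al. [11] have also likened a deliberate displacement of facilities to money burning, in a two-facility problem with relaxed incentive constraints.

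### 1.2 Our Results

Define
$$\Lambda(n,m)=\bar m\,\big(1+\ln(n/\bar m)\big),\qquad \bar m=\min\{m,n\}.$$
Table 1 summarizes the results. UB and LB stand for upper and lower bounds.

**Table 1.** Improvement ratios under the social cost objective

| Domain | Facilities | Mechanisms | Known [2] | This paper |
|---|---|---|---|---|
| Line, general, $n\ge2$ | $m=k=1$ | Deterministic | LB: $1.5$ | Unbounded |
| Line, special, $n\ge2$ | $m=k=1$ | Deterministic | UB: $n/2$ | LB: $n/2$ |
| Line (both settings), circle | $m=k=1$ | Randomized | UB: $n/2$ (special) | $\Theta(\log\log n)$ |
| Line, circle | Any $m,k$ | Randomized | – | $\Theta(\log(2+\Lambda(n,m)/k))$ |
| Fixed $\mathbb R^d$ or finite network | Fixed prelocated set, any $k$ | Randomized | – | $\Theta(\log(2+(\log n)/k))$ |
| A finite metric depending on $n$ | $m=k=1$ | Randomized | – | LB: $\Omega(\sqrt n)$ |

**Remarks.** The quantity $\Lambda(n,m)$ roughly counts the groups of agents that can compete for a facility. Near a single prelocated facility there can be about $\log n$ such groups, each smaller and farther away than the last. A mechanism can screen them by placing the facility beyond a group, which acts like a burnt payment. This costs a factor logarithmic in the number of groups, and explains the bound $\log\log n$.

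The difficulty in the upper bound is that facilities are public. An agent benefits from facilities meant for other groups, and she cannot be charged individually.

## 2 Model

Let $(X,\operatorname{dist})$ be a metric space with a known set $F$ of $m\ge1$ prelocated facilities. Each agent $i\in N=\{1,\dots,n\}$ has a private location $x_i\in X$. A mechanism $f$ maps a profile $\mathbf x$ to a possibly random set $Y$ of at most $k$ points. Leaving a facility unused is the same as placing it in $F$. The cost of agent $i$ is $\operatorname{dist}(x_i,F\cup Y)$.

A mechanism is *strategy-proof* if no agent can lower her expected cost by misreporting, whatever the others report. Our mechanisms are anonymous, but our lower bounds do not assume anonymity.

**Notations.** Let $r(x)=\operatorname{dist}(x,F)$. The *gain* of an agent at $x$ is
$$u(x,y)=\max\{0,\,r(x)-\operatorname{dist}(x,y)\},\qquad u(x,Y)=\max_{y\in Y}u(x,y),$$
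with $u(x,\emptyset)=0$. The triangle inequality gives
$$u(x,y)\le\min\{r(x),r(y)\},\qquad u(x,y)>0\ \Rightarrow\ r(x)>r(y)/2. \tag{1}$$
Also, $u(\cdot,Y)$ is $2$-Lipschitz.

The *improvement* of $Y$ is the reduction in social cost, $W(\mathbf x,Y)=\sum_i u(x_i,Y)$. Let $W^*(\mathbf x)$ be its supremum over $|Y|\le k$. The **improvement ratio** of $f$ is the least $\alpha\ge1$ such that
$$W^*(\mathbf x)\le\alpha\,\mathbb E\,W(\mathbf x,f(\mathbf x))\quad\text{for all }\mathbf x.$$

The function $\Lambda(n,m)$ is nondecreasing in $m$. It satisfies $\Lambda(n,m)\ge1+\ln n$ and $\Lambda(n,m+1)\le2\Lambda(n,m)$.

We use the following standard fact [3].

**Lemma 1.** *Under a strategy-proof mechanism, agents at a common location cannot increase their expected gain by misreporting together.*

*Proof.* Change their reports one at a time. They all have the same gain, and no step can increase it. ∎

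## 3 Line and Circle

This section proves our main theorem. It also treats deterministic mechanisms.

**Theorem 2.** *Let $X$ be a line or a circle. For all $n,k\ge1$ and every set $F$ of $m$ points, the optimal improvement ratio of randomized strategy-proof mechanisms is*
$$\Theta\big(\log(2+\Lambda(n,m)/k)\big),$$
*with absolute constants. For $m=1$ on a line, the same holds in the special setting.*

### 3.1 Deterministic Mechanisms

**Theorem 3.** *Let $X=\mathbb R$, $F=\{0\}$, $k=1$ and $n\ge2$. In the general setting, every deterministic strategy-proof mechanism has an unbounded improvement ratio. In the special setting, the optimal deterministic ratio is exactly $n/2$.*

*Proof.* Suppose a mechanism has a finite ratio. Place agent $n$ at $-1$ in the general setting and at $1$ in the special setting. Place all other agents at $a>0$, and let $y(a)$ be the output. Note that $W^*\ge\max\{1,a\}$.

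Let $y_0$ be the infimum of the positive values of $y(a)$, with $y_0=\infty$ if there are none. If $a>y_0/2$, the agents at $a$ can obtain a positive gain by misreporting together. By Lemma 1 their truthful gain is positive, so
$$y_0\le y(a)<2a.$$

If $y_0=0$, the improvement is at most $2na$, which tends to $0$ with $a$. If $y_0=\infty$, it is at most $1$ for every $a$. Both contradict a finite ratio.

Now let $a\downarrow y_0/2$. Then $y(a)\to y_0$, and the gains of the agents at $a$ tend to $0$.

**Case 1** The general setting. Agent $n$ gains nothing, so the improvement tends to $0$. This is a contradiction.

**Case 2** The special setting. The improvement tends to $u(1,y_0)\le y_0$. The limit must be positive, so $y_0<2$. Eventually $a<1$, and a facility at $a$ gives $W^*\ge na\to ny_0/2$. The ratio is thus at least $n/2$.

The matching upper bound is due to [2], and we include a short verification. Placing the facility at the largest report $x_n$ is strategy-proof and has improvement $W\ge x_n$. A facility at $y\le x_n/2$ has improvement at most $nx_n/2$. One at $y\in(x_n/2,x_n]$ has improvement at most $W+(n-2)(x_n-y)$. Both bounds are at most $nW/2$, and points beyond $x_n$ are no better than $x_n$. ∎

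### 3.2 Lower Bound for Randomized Mechanisms

We state the lower bound in a form that also covers Euclidean spaces and networks.

**Theorem 4.** *Suppose that each point of $F$ is an endpoint of a geodesic segment of positive length. Then every randomized strategy-proof mechanism has an improvement ratio of at least $\frac1{10}\lfloor\log_6(\Lambda(n,m)/k)\rfloor$. This holds even if the agents are confined to these segments.*

*Proof.* Let $T=\lfloor\log_6(\Lambda(n,m)/k)\rfloor$, and assume $T\ge1$. Rescale the metric so that the segments have length at least $T$ and the points of $F$ are at least $4T$ apart. Put
$$B=4^T,\qquad J=1+\Big\lfloor\frac{\ln(n/\bar m)}{2T}\Big\rfloor .$$

**The groups.** To each of $\bar m$ prelocated facilities attach $J$ groups, of sizes $1,B,\dots,B^{J-1}$. This uses at most $(B+1)^{J-1}\le n/\bar m$ agents per facility. Since $3TJ\ge1+\ln(n/\bar m)$, the number of groups is at least $\Lambda(n,m)/(3T)\ge k2^T$. Keep exactly $k2^T$ groups, and place all remaining agents in $F$.

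Let $v_0=2^{-T}$ and $v_\ell=\ell$ for $1\le\ell\le T$. Each group $G$ independently draws $v\in\{v_0,\dots,v_T\}$, with
$$\Pr[v\ge\ell]=2^{-\ell}\qquad(1\le\ell\le T).$$
If $G$ is attached to $c\in F$, its members stand on the segment at $c$, at distance $v/|G|$ from $c$. Define the zone
$$Z_G=\{y:\ v_0\le|G|\operatorname{dist}(y,c)<2T\}.$$
The zones are disjoint because $2T/B\le v_0$. A facility farther from $c$ than the zone gives $G$ nothing. By (1), a facility closer to $c$ than the zone gives each member at most $v_0/|G|$.

**The mechanism's improvement.** Fix the values of the other groups. When $G$ has value $v_\ell$, let $w_\ell$ be its expected total gain, and let $p_\ell$ be the probability that $Y$ meets $Z_G$.

Changing the true value from $v_\ell$ to $v_{\ell-1}$ lowers the total gain from a fixed $Y$ by at most $2$. If $Y$ misses $Z_G$, it lowers it by at most $v_0$. Applying Lemma 1 to a group of value $v_{\ell-1}$ that reports $v_\ell$ gives
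$$w_\ell-w_{\ell-1}\le2p_\ell+v_0 .$$
Moreover, $w_0\le v_0$ and $\Pr[v\ge\ell]\le2\Pr[v=\ell]$. The expected gain of $G$ is therefore at most
$$v_0+\sum_{\ell=1}^T\Pr[v\ge\ell]\,(2p_\ell+v_0)\le2v_0+4\Pr[Y\cap Z_G\ne\emptyset].$$
Since $Y$ meets at most $k$ zones, summing over the groups gives $\mathbb E W\le2k+4k=6k$.

**The optimal improvement.** Divide the groups into $k$ batches of size $2^T$. Each batch contains a group of value $T$ with probability at least $1-1/e>0.6$. A facility at such a group gives it a total gain of $T$. Hence $\mathbb EW^*\ge0.6\,kT$, and the ratio is at least $T/10$. ∎

Every ratio is at least $1$, so this proves the lower bound in Theorem 2.

### 3.3 The Mechanism

The mechanism uses only the following structure, which we will also find in other spaces.

**Definition.** Let $A\ge1$. An *$(M,D,A)$-layering* of $(X,F)$ consists of:

- a partition of $X\setminus F$ into at most $M$ *regions*, with $u(x,y)=0$ whenever $x$ and $y$ lie in different regions;
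- a *level* function $\rho:X\to[0,\infty)$;
- for each region $g$ and each $0<t<\sup_g\rho$, a list of $D$ *sites*, measurable in $t$ and possibly with repetitions.

A pair $(g,t)$ with $t>0$ is called an *option*. An agent at $x$ *supports* it if $x\in g$ and $\rho(x)>t$. We require three properties.

**(L1)** We have $r/A\le\rho\le Ar$, and $\rho$ is $A$-Lipschitz on each region.

**(L2)** Each site of $(g,t)$ gives a gain of at most $At$ to a supporter and no gain to anyone else.

**(L3)** A supporter at $x$ gains at least $\min\{t,\rho(x)-t\}/A$ from some site of $(g,t)$.

**Lemma 5.** *A line or a circle with $m$ prelocated facilities has an $(m+1,2,2)$-layering.*

*Proof.* The regions are the components of $X\setminus F$. A shortest path between different components passes through $F$, so the condition on regions holds.

On a component of length $2\ell$, possibly infinite, put $\rho=\min\{r,\ell/2\}$. This satisfies (L1). For $t<\ell/2$, the sites are the points of the component at distance $2t$ from one of its ends. They have $r=2t$, so (1) gives (L2).

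A supporter at $x$ gains at least $r(x)-|r(x)-2t|=2\min\{t,r(x)-t\}$ from the site on her side. This gives (L3). ∎

For the rest of Sections 3.3–3.5, fix a layering and write $\Lambda=\Lambda(n,M)$. Set
$$q=2+\log_2(1+\Lambda/k),\qquad K=(4Ak\Lambda)^5,\qquad h=2\ln K,\qquad H=k+h .$$
These parameters satisfy
$$q\le H,\qquad K\ge2A^4kq\Lambda(H+\Lambda),\qquad H/k\le11+10\ln(4A)+10q. \tag{2}$$
The first inequality follows from $q\le3+\log_2\Lambda$. For the second, use $q\le3\Lambda$ and $H+\Lambda\le5\cdot4Ak\Lambda$. For the third, use $\ln(4Ak\Lambda)\le\ln(4A)+k+q$.

**Scores and prices.** A *level profile* $\mathbf z$ gives each agent a region $g_i$ and a level $\rho_i\ge0$. An agent in $F$ has level $0$, and her region is irrelevant. The *score* of an option is
$$R_{\mathbf z}(g,t)=t\cdot|\{i:\ g_i=g,\ \rho_i>t\}|.$$
Let $\mu$ be the measure on options that equals $dt/t$ for each region. Then
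$$S(\mathbf z):=\sum_i\rho_i=\int R_{\mathbf z}\,d\mu .$$

Define two nondecreasing, $q$-Lipschitz functions on $[0,\infty)$:
$$\phi(v)=\min\{1,v^q\},\qquad \chi(v)=\min\{v,v^q\}.$$
If $S(\mathbf z)>0$, the *price* $\tau(\mathbf z)$ is the solution of
$$\int\chi(R_{\mathbf z}/\tau)\,d\mu=H. \tag{3}$$
The function $\tau\mapsto\tau\int\chi(R_{\mathbf z}/\tau)\,d\mu$ is continuous and nonincreasing, and it tends to $S(\mathbf z)$ as $\tau\to0$. Hence (3) has a unique positive solution. If $S(\mathbf z)=0$, put $\tau(\mathbf z)=0$.

**Lemma 6.** *For every level profile $\mathbf z$, with $R=R_{\mathbf z}$:*

*(a) $\int_{R<\tau}(R/\tau)\,d\mu\le\Lambda$ for every $\tau>0$.*

*(b) $\tau(\mathbf z)\ge S(\mathbf z)/(H+\Lambda)$.*

*(c) Lowering one level by $\delta$ lowers the price by an amount in $[0,\delta]$.*

*Proof.* (a) Consider a region with $n_g\ge1$ agents. If $0<R(g,t)<\tau$, then $t<\tau$. The region thus contributes at most
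$$\int_0^\tau\min\{1,n_gt/\tau\}\,\frac{dt}t=1+\ln n_g .$$
By concavity, $b$ nonempty regions contribute at most $b(1+\ln(n/b))\le\Lambda$.

(b) Assume $S(\mathbf z)>0$ and let $\tau=\tau(\mathbf z)$. In $S(\mathbf z)/\tau=\int(R/\tau)\,d\mu$, the options with $R\ge\tau$ contribute at most $H$ by (3). The others contribute at most $\Lambda$ by (a).

(c) Let $R'$ and $\tau'$ be the new scores and price, and assume $\tau=\tau(\mathbf z)>0$. We have $R'\le R$ and $\int(R-R')\,d\mu=\delta$. Thus $\tau'\le\tau$, and
$$\tau'H\ge\tau\int\chi(R'/\tau)\,d\mu\ge\tau H-q\delta .$$
This also holds when $R'=0$. The claim follows from $q\le H$. ∎

**Masking.** We would like to choose options with density proportional to $\phi(R/\tau)$. However, an agent could then understate her level to lower the price of other options that she supports. We therefore give each option its own price, which hides the levels of most of its supporters. Define
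$$\psi_t(s)=\begin{cases}s,&s\le t,\\ t,&t\le s\le Kt,\\ s^2/(K^2t),&Kt\le s\le K^2t,\\ s,&s\ge K^2t.\end{cases}$$
This function is continuous and nondecreasing, and $s/K\le\psi_t(s)\le s$.

For $o=(g,t)$, obtain $\mathbf z^o$ from $\mathbf z$ by applying $\psi_t$ to all levels in region $g$. Write $\tau_o=\tau(\mathbf z^o)$. By Lemma 6,
$$\frac{S(\mathbf z)}{K(H+\Lambda)}\le\tau_o\le\tau(\mathbf z). \tag{4}$$

**Mechanism 1.** Let $\mathbf z$ be the level profile of the reports. Put $p(o)=0$ if $R_{\mathbf z}(o)=0$, and otherwise put
$$p(o)=\frac1{2H}\,\phi\Big(\frac{R_{\mathbf z}(o)}{\tau_o}\Big).$$
Repeat the following independently $k$ times. Draw an option with density $p$ with respect to $\mu$, and open a facility at a uniformly random site of that option. With the remaining probability $1-\int p\,d\mu$, open nothing in this draw.

**Lemma 7.** *Mechanism 1 is well defined, that is, $\int p\,d\mu\le1$.*

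*Proof.* Assume $S(\mathbf z)>0$, and fix $o=(g,t)$. The scores of $\mathbf z$ and $\mathbf z^o$ differ only on $\{g\}\times[t,K^2t)$, a set of measure $h$. Since $\phi\le1$ and $\phi\le\chi$,
$$\int\phi\big(R_{\mathbf z}(o')/\tau_o\big)\,d\mu(o')\le h+\int\chi\big(R_{\mathbf z^o}(o')/\tau_o\big)\,d\mu(o')=h+H.$$
By monotone convergence, this remains true with $\tau_o$ replaced by $\tau_*=\inf_o\tau_o$, which is positive by (4). Since $p\le\phi(R_{\mathbf z}/\tau_*)/(2H)$ and $h\le H$, the claim follows. ∎

An agent whose level exceeds $Kt$ can still affect the price of $(g,t)$. Her stake in that option is small, and the next mechanism outweighs it.

**Mechanism 2.** Let $\eta=1/(2\Lambda)$ and $\Sigma=\sum_jr(x_j)$. If $\Sigma=0$, open nothing. Otherwise open a single facility at $x_j$ with probability
$$\frac12\Big(\frac{r(x_j)}{\Sigma}\Big)^{1-\eta}\qquad(j\in N),$$
and open nothing with the remaining probability.

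By concavity, these probabilities sum to at most $n^\eta/2<1$.

**Mechanism 3.** Run Mechanism 1 or Mechanism 2, each with probability $1/2$.

### 3.4 Strategy-proofness

Fix the other reports. Consider agent $i$ with true location $x$ and report $x'$. If $x\in F$, her cost is always zero, so assume $x\notin F$. Put
$$r=r(x),\qquad\delta=\min\{r,\operatorname{dist}(x,x')\}.$$
Below, $\mathbf z$ and $\Sigma$ refer to the profile in which she reports $x$.

**Lemma 8.** *Under Mechanism 1, reporting $x'$ increases her expected gain by at most $r\delta/(4\Lambda\Sigma)$.*

*Proof.* Let $g$ be her region and $\rho=\rho(x)$. Put $\rho'=\min\{\rho,\rho(x')\}$ if $x'\in g$, and $\rho'=0$ otherwise. Then
$$\rho-\rho'\le A\delta. \tag{5}$$
For $x'\in g$, this follows from (L1). For $x'\notin g$, we have $u(x,x')=0$, so $\delta=r$, and (L1) applies again.

By (L2), she gains only from options $o=(g,t)$ with $t<\rho$. Fix one of them. Let $R,\tau,p$ be its score, masked price and density when she is truthful. Let $R',\tau',p'$ be the same quantities when she lies.

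By Lemma 6(c), first lowering her level to $\rho'$ and then passing to her actual report gives
$$\tau'\ge\tau-\big(\psi_t(\rho)-\psi_t(\rho')\big).$$
Define $\Delta_t=\psi_t(\rho)-\psi_t(\max\{\rho',t\})\ge0$.

**Case 1** $\rho'>t$. She still supports $o$, so $R'=R$ and $\tau'\ge\tau-\Delta_t$.

**Case 2** $\rho'\le t$. She no longer supports $o$, so $R'=R-t$ and $\tau'\ge\tau-\Delta_t-t$.

In both cases, $R'\le R$ and $\tau'-R'\ge c$, where $c=\tau-R-\Delta_t$. If $c>0$, then
$$\frac{R'}{\tau'}\le\frac{R}{R+c}\le\frac{R+\Delta_t}{\tau}.$$
If $c\le0$, then $\phi((R+\Delta_t)/\tau)=1$. Either way, $p'\le\phi((R+\Delta_t)/\tau)/(2H)$. The Lipschitz bound on $\phi$ and (4) now give
$$p'-p\le\frac{q\Delta_t}{2H\tau}\le\frac{qK(H+\Lambda)}{2H\,S(\mathbf z)}\,\Delta_t. \tag{6}$$

Next we integrate over $t$. The definition of $\psi_t$ gives
$$\int_0^s\psi_t'(s)\,dt=\frac s{K^2}+\int_{s/K^2}^{s/K}\frac{2s}{K^2t}\,dt=\frac{(1+h)s}{K^2}.$$
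Since $1+h\le H$,
$$\int_0^\rho\Delta_t\,dt=\int_{\rho'}^{\rho}\int_0^s\psi_t'(s)\,dt\,ds\le\frac{H\rho(\rho-\rho')}{K^2}. \tag{7}$$

Let $P(s)$ be the probability that one draw gives her a gain larger than $s$. Her expected gain from $k$ draws is
$$\int_0^\infty\big(1-(1-P(s))^k\big)\,ds. \tag{8}$$
The integrand is nondecreasing and $k$-Lipschitz in $P(s)$. By (L2), (6) and (7), lying increases (8) by at most
$$k\int_0^\rho At\,\max\{p'-p,0\}\,\frac{dt}t\le\frac{Akq(H+\Lambda)}{2K}\cdot\frac{\rho(\rho-\rho')}{S(\mathbf z)}.$$
By (L1), $\rho\le Ar$ and $S(\mathbf z)\ge\Sigma/A$. Together with (5) and (2), the last expression is at most
$$\frac{A^4kq(H+\Lambda)}{2K}\cdot\frac{r\delta}\Sigma\le\frac{r\delta}{4\Lambda\Sigma}.\qquad∎$$

**Lemma 9.** *Under Mechanism 2, reporting $x'$ decreases her expected gain by at least $r\delta/(4\Lambda\Sigma)$.*

*Proof.* Rescale so that $r=1$. Write
$$\beta=1-\eta,\qquad r'=r(x'),\qquad \sigma=\Sigma-1,\qquad V=\sum_{j\ne i}r(x_j)^\beta u(x,x_j).$$
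By (1), $u(x,x_j)\le\min\{1,r(x_j)\}\le r(x_j)^\eta$. Hence $V\le\sigma$.

Let $U$ and $U'$ be twice her expected gains from reporting $x$ and $x'$. Since $u(x,x')=1-\delta$,
$$U=\frac{1+V}{\Sigma^\beta},\qquad U'=\frac{(r')^\beta(1-\delta)+V}{(r'+\sigma)^\beta},$$
where $U'=0$ if $r'+\sigma=0$. We must show that $U-U'\ge\eta\delta/\Sigma$.

**Case 1** $r'\ge1$. If $\delta<1$, then $r'\le1+\delta$, so
$$(r')^\beta(1-\delta)\le(1+\beta\delta)(1-\delta)\le1-\eta\delta .$$
The bound $(r')^\beta(1-\delta)\le1-\eta\delta$ also holds for $\delta=1$. As $r'+\sigma\ge\Sigma\ge1$, we get $U-U'\ge\eta\delta/\Sigma^\beta\ge\eta\delta/\Sigma$.

**Case 2** $r'<1$. Here $r'\ge1-\delta$. If $\Sigma=\delta$, then both equal $1$, and $U=1$, $U'=0$. Otherwise put $b=\sigma-V\ge0$. Then
$$U=\Sigma^\eta-b\,\Sigma^{-\beta},\qquad U'\le(\Sigma-\delta)^\eta-b\,(\Sigma-\delta)^{-\beta}.$$
By concavity,
$$U-U'\ge\Sigma^\eta-(\Sigma-\delta)^\eta\ge\eta\delta\,\Sigma^{\eta-1}\ge\eta\delta/\Sigma.\qquad∎$$

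Lemmas 8 and 9 together give the following.

**Theorem 10.** *For every layering, Mechanism 3 is strategy-proof.*

### 3.5 Improvement Ratio

**Theorem 11.** *For an $(M,D,A)$-layering, Mechanism 3 has an improvement ratio of at most*
$$256A^2D\,(8q+H/k)=O\Big(A^2D\log(2A)\,\log\big(2+\Lambda(n,M)/k\big)\Big).$$

*Proof.* Fix a profile with $S(\mathbf z)>0$, since otherwise $W^*=0$. Write $R=R_{\mathbf z}$ and $\tau=\tau(\mathbf z)$. By (4), the density in Mechanism 1 is at least $p_0=\phi(R/\tau)/(2H)$.

**The gain of one agent.** Consider an agent in region $g$ at level $\rho>0$. For $0<s\le\rho/2$, define
$$\nu(s)=\frac kD\int_s^{\rho-s}p_0(g,t)\,\frac{dt}t .$$
By (L3), one draw gives her more than $s/A$ with probability at least $\nu(s)/k$. We have $1-(1-P)^k\ge\frac12\min\{1,kP\}$. By (8), her expected gain under Mechanism 1 is therefore at least
$$\frac1{2A}\int_0^{\rho/2}\min\{1,\nu(s)\}\,ds .$$

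We claim that truncating $\nu$ at $1$ loses at most a factor of $2$. The function $\nu$ is continuous and nonincreasing, and $\nu(\rho/2)=0$. If it ever exceeds $1$, choose $s_0$ with $\nu(s_0)=1$. Since $kp_0/D\le1/2$, for $s<s_0$ we have
$$\nu(s)\le1+\frac12\ln\frac{s_0}s+\frac12\ln\frac{\rho-s}{\rho-s_0}\le1+\ln\frac{s_0}s .$$
The last step uses $s(\rho-s)\le s_0(\rho-s_0)$. Thus $\int_0^{s_0}\nu\le2s_0$, which proves the claim.

Her expected gain is consequently at least
$$\frac1{4A}\int_0^{\rho/2}\nu(s)\,ds=\frac k{8ADH}\int_0^\rho\phi\big(R(g,t)/\tau\big)\min\{t,\rho-t\}\,\frac{dt}t .$$

**The total gain.** For each $t$,
$$\sum_{i:\,g_i=g,\ \rho_i>t}\min\{t,\rho_i-t\}=\int_t^{2t}R(g,s)\,\frac{ds}s .$$
Sum over the agents and exchange the integrals. Mechanism 3 runs Mechanism 1 with probability $1/2$, so
$$\mathbb EW\ge\frac{k\,I}{16ADH},\qquad I=\sum_g\int_0^\infty R(g,s)\Big(\int_{s/2}^s\phi\big(R(g,t)/\tau\big)\frac{dt}t\Big)\frac{ds}s. \tag{9}$$

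The number of supporters is nonincreasing in the level. Hence
$$R(g,t)\ge(t/s)\,R(g,s)\qquad(t\le s). \tag{10}$$
It follows that the inner integral in (9) is at least
$$\phi\big(R(g,s)/\tau\big)\int_{1/2}^1a^{q-1}\,da\ge\frac{\phi(R(g,s)/\tau)}{2q}.$$
If $R(g,s)\ge2\tau$, the inner integral equals $\ln2>1/2$.

By Lemma 6(a) and the choice of $q$, the options with $R<\tau/2$ contribute at most $2^{1-q}\Lambda\le k/2\le H/2$ to (3). For $v\ge1/2$ we have $v\phi(v)\ge\chi(v)/2$. Therefore $\int R\,\phi(R/\tau)\,d\mu\ge\tau H/4$. We conclude that
$$I\ge\frac{\tau H}{8q}\qquad\text{and}\qquad I\ge\frac12\int_{R\ge2\tau}R\,d\mu. \tag{11}$$

**The optimum.** Take any $Y$ with $|Y|\le k$. Associate with each $y\in Y\setminus F$ the option $(g,t)$, where $g$ contains $y$ and $t$ is the largest integer power of $2$ with $t\le r(y)/(2A)$.

By (1) and (L1), every agent who gains from $y$ supports this option and gains less than $4At$. Hence, if $Q$ is the set of distinct associated options,
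$$W(\mathbf x,Y)\le4A\sum_{o\in Q}R(o).$$

The options of $Q$ with score below $4\tau$ contribute at most $4k\tau$ to the sum. For any other $(g,t)\in Q$, inequality (10) shows that $R\ge2\tau$ on $\{g\}\times(t/2,t)$. It also shows that the integral of $R$ over this set is at least $R(g,t)/2$. These sets are disjoint, so (11) gives
$$W^*\le4A\Big(4k\tau+2\int_{R\ge2\tau}R\,d\mu\Big)\le16A\Big(\frac{8qk}H+1\Big)I .$$
Comparing this with (9) proves the explicit bound. The asymptotic form follows from (2). ∎

Lemma 5 and Theorems 10 and 11 give the upper bound in Theorem 2. Its proof is now complete.

### 3.6 Discussion

Theorem 2 identifies when a constant fraction of the best improvement can be guaranteed on a line or a circle. This happens exactly when $k=\Omega(\Lambda(n,m))$. With one prelocated facility, order $\log n$ new facilities are necessary and sufficient.

The proportional rule of [3, 7], which selects $x_i$ with probability proportional to $r(x_i)$, does not attain the optimal ratio. Let $F=\{0\}$ and let $J$ be a perfect square. Place $\sqrt J$ agents at $1$, and $4^j$ agents at $4^{-j}$ for each $1\le j\le J$.

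A facility at $4^{-j}$ has improvement at most $4/3+4^{-j}\sqrt J$, and a facility at $1$ has improvement $\sqrt J$. The rule's expected improvement is at most $3$, so its ratio is $\Omega(\sqrt{\log n})$.

## 4 Other Metric Spaces

### 4.1 Euclidean Spaces

**Theorem 12.** *In $\mathbb R^d$ with $m$ prelocated facilities, there is a randomized strategy-proof mechanism with improvement ratio at most $C_d\,m\log(2+(\log n)/k)$, where $C_d$ depends only on $d$. For fixed $d$ and $m$, this is optimal up to a constant factor.*

*Proof.* The lower bound follows from Theorem 4. By Theorems 10 and 11, it suffices to construct a $(1,\,6d\,5^dm,\,40d)$-layering.

For $j\in\mathbb Z$, choose a maximal subset $C_j$ of $\{c:r(c)=2^j\}$ with pairwise distances at least $2^{j-1}$. These points lie on $m$ spheres of radius $2^j$, so a volume comparison gives $|C_j|\le5^dm$.

For $c\in C_j$ and $0<t<2^j$, put
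$$b=\frac{2^j-t}{10\sqrt d},\qquad Y_c(t)=\{c\pm be_1,\dots,c\pm be_d\},\qquad \Gamma_c(x,t)=r(x)-\operatorname{dist}(x,Y_c(t)),$$
where $e_1,\dots,e_d$ are the coordinate vectors. We establish three facts.

(a) *If $\Gamma_c(x,t)>0$, then $2^j<\frac{20}9r(x)$.*

Every point of $Y_c(t)$ has $r\ge0.9\cdot2^j$, so this follows from (1).

(b) *If $2^j\le r(x)$, then some $c\in C_j$ has $\Gamma_c(x,t)\ge0.4\cdot2^j$ for all $t\in(0,2^j)$.*

The segment from $x$ to a nearest point of $F$ contains a point with $r=2^j$, at distance $r(x)-2^j$ from $x$. Choose $c$ within distance $2^{j-1}$ of that point.

(c) *If $\Gamma_c(x,t')>0$ and $0<t<t'$, then $\Gamma_c(x,t)>(t'-t)/(20d)$.*

Let $w=x-c$. If $\|w\|_2<0.2\cdot2^j$, then $\Gamma_c(x,t)\ge2^j-2\|w\|_2-b\ge2^{j-1}$, which suffices. Otherwise every admissible $b$ satisfies $b\le\|w\|_2/(2\sqrt d)\le\|w\|_\infty/2$, and
$$\operatorname{dist}(x,Y_c(t))=\big(\|w\|_2^2-2b\|w\|_\infty+b^2\big)^{1/2}\le\|w\|_2 .$$
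Its derivative in $b$ is at most $-\|w\|_\infty/(2\|w\|_2)\le-1/(2\sqrt d)$. Decreasing $t'$ to $t$ increases $b$ by $(t'-t)/(10\sqrt d)$, which proves (c).

Now take a single region. Put $\rho=0$ on $F$, and elsewhere define
$$\rho(x)=\sup\{t:\ \Gamma_c(x,t)>0\text{ for some }j\text{ with }2^j>t\text{ and some }c\in C_j\}.$$
The sites at level $t$ are the points of $Y_c(t)$ for $c\in C_j$ and $t<2^j\le8t$. There are three such $j$, and hence at most $6d\,5^dm$ sites.

**(L1).** Facts (a) and (b) give $r/2\le\rho\le\frac{20}9r$. Suppose that $\Gamma_c(x,t')>0$, $x'\ne x$, and $t=t'-40d\|x-x'\|_2>0$. By (c), $\Gamma_c(x,t)>2\|x-x'\|_2$. Since $\Gamma_c(\cdot,t)$ is $2$-Lipschitz, $\Gamma_c(x',t)>0$. Thus $\rho$ is $40d$-Lipschitz.

**(L2).** Each site has $r\le1.1\cdot8t$, which bounds the gain by (1). If an agent at $x$ gains from a site in $Y_c(t)$, then $\Gamma_c(x,t)>0$. By continuity this persists for slightly larger $t$, so $\rho(x)>t$.

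**(L3).** Let $\rho(x)>t$. If $t\le r(x)/2$, apply (b) with $t<2^j\le2t$ to obtain a gain of at least $0.4t$. Otherwise choose $t'\ge(t+\rho(x))/2$ and $c\in C_j$ with $\Gamma_c(x,t')>0$. By (a), $t<2^j<8t$, so $Y_c(t)$ consists of sites. By (c), one of them gives a gain of at least $(\rho(x)-t)/(40d)$. ∎

### 4.2 Networks

A finite network is a finite connected graph with at least one edge and positive edge lengths. Agents and facilities may lie anywhere on its edges.

**Theorem 13.** *For every fixed finite network and fixed $F$, the optimal improvement ratio of randomized strategy-proof mechanisms is $\Theta(\log(2+(\log n)/k))$. The constants depend only on the network and $F$.*

*Proof.* The lower bound follows from Theorem 4. For the upper bound, make the points of $F$ vertices and let $\ell$ be the shortest edge length. Use one region and put $\rho=\min\{r,\ell/4\}$. Property (L1) holds with $A=\max\{2,\,4\max_xr(x)/\ell\}$.

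For $t<\ell/4$, the sites are the points with $r=2t$. There are at most two on each edge, and (1) gives (L2). A shortest path from $F$ to a supporter $x$ starts along an edge containing a site within distance $|r(x)-2t|$ of $x$. This gives (L3), as in Lemma 5. Theorems 10 and 11 now apply. ∎

### 4.3 General Metric Spaces

Some assumption on the space is necessary for a doubly logarithmic bound.

**Theorem 14.** *For every $n\ge4$, there is a finite metric space with one prelocated facility in which every randomized strategy-proof mechanism for $k=1$ has an improvement ratio of at least $\lfloor\sqrt n\rfloor/10$.*

*Proof.* Let $s=\lfloor\sqrt n\rfloor$ and $\epsilon=1/s$. The space consists of the prelocated facility, two points $a_i,b_i$ for each agent $i$, and a point $y_G$ for each set $G$ of $s$ agents. Put
$$\operatorname{dist}(a_i,b_i)=1,\qquad \operatorname{dist}(b_i,y_G)=1,\qquad \operatorname{dist}(a_i,y_G)=2-\epsilon\qquad(i\in G).$$
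All other distances between distinct points are $2$. Every nonzero distance lies in $[1,2]$, so this is a metric.

Independently, place agent $i$ at $b_i$ with probability $\epsilon$ and at $a_i$ otherwise. For every $y$ we have $u(a_i,y)\ge\epsilon\,u(b_i,y)$. Let $U_i(a_i)$ and $U_i(b_i)$ be her expected truthful gains at the two locations, averaged over the other agents. An agent at $a_i$ could report $b_i$, so
$$\epsilon\,U_i(b_i)\le U_i(a_i)\le2(1-\epsilon)\,U_i(a_i).$$
The expected total gain of agents at $b$-points is thus at most twice that of agents at $a$-points. Any single facility gives the agents at $a$-points a total gain of at most $2$. Hence $\mathbb EW\le6$.

Finally, form $s$ disjoint batches of $s$ agents. Each batch contains an agent at a $b$-point with probability at least $1-1/e>0.6$. Choose $G$ with one agent from each batch, taking an agent at a $b$-point whenever possible. A facility at $y_G$ shows that $\mathbb EW^*\ge0.6\,s$. ∎

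## 5 Conclusions and Open Problems

We determined, up to absolute constants, the optimal randomized improvement ratio for the social cost on a line and a circle, for all numbers of agents, prelocated facilities and new facilities. In the model of [2] on a line, it is $\Theta(\log\log n)$. Deterministic mechanisms achieve exactly $n/2$ in the special setting and no finite ratio in the general setting.

Several questions remain open.

- In $\mathbb R^d$ with $d\ge2$, our upper bound is linear in $m$, while our lower bound is logarithmic. We do not know the correct dependence, even in the plane.
- For general metric spaces, we do not know whether $\sqrt n$ is the correct order.
- Mechanism 3 is strategy-proof in expectation. The optimal ratio for lotteries over deterministic strategy-proof mechanisms may be larger.
- The constants in our upper bound are large, and the leading constant of $\log\log n$ is unknown.
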